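# The quadratic advantage of derivative bases in Nyström kernel exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel exponential family can be fitted by score matching in the span of kernel derivatives at $m$ random landmarks, or in the span of the kernel sections at those landmarks (the *lite* basis). The two often perform alike, and the second is cheaper. We determine what the derivatives are worth. Under the assumptions of Sutherland et al. (2018), about $n^\theta$ derivative landmarks preserve the rate of the full estimator on $n$ samples. We show that the lite estimator needs $n^{2\theta}$ landmarks in the worst case, however its regularization parameter is chosen, and that no estimator in the same span can use fewer than $n^{3\theta/2}$. Both thresholds are attained up to logarithmic factors. We also find the exact worst-case rate of the lite estimator, again up to logarithms, for every polynomial number of landmarks and every order of kernel smoothness. The lower bounds hold for one fixed kernel and density in each dimension $d\ge2$.

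## 1 INTRODUCTION

Score matching makes it possible to estimate a density whose logarithm lies in a reproducing kernel Hilbert space (RKHS) without computing a normalizer (Sriperumbudur et al., 2017). The exact solution requires a linear system of size $nd$, so implementations restrict the fit to a subspace built from $m$ landmarks.

Two subspaces are in use. Sutherland et al. (2018) take the derivatives $\partial_i k(Y_a,\cdot)$. They prove that $m\approx n^\theta$ landmarks retain the full-data rate, where $\theta\in[\frac13,\frac12]$ depends on the target. Strathmann et al. (2015) take the sections $k(Y_a,\cdot)$. The two were about equally accurate in the synthetic experiments of Sutherland et al., and later work with learned kernels adopted sections (Wenliang et al., 2019). Are the derivatives only a convenience for the proof, or do they reduce the number of landmarks needed?

We show that they reduce it by a square root. The table gives the results under the assumptions of Sutherland et al., with logarithms omitted. Its first row is theirs.

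| Estimator | Landmarks for the full-data rate | Fisher divergence when $\theta=\frac12$ |
|---|---|---|
| Derivatives, RKHS penalty | $n^{\theta}$ | $n^{-1/2}+m^{-1}$ |
| Sections, refitted (Section 3) | $n^{3\theta/2}$ | $n^{-1/2}+m^{-2/3}$ |
| Sections, RKHS penalty | $n^{2\theta}$ | $(nm)^{-1/4}+m^{-2/3}$ |
| Sections, coefficient penalty | no $m\le n$ suffices | at least $n^{-2/5}$ |

Part of the loss comes from the span itself, and part from the usual way of regularizing within it. Theorem 1 gives the upper bounds and Theorem 2 the lower bounds. Both also cover smoother kernels, for which the gap narrows. For the Gaussian kernel the exponents coincide, in agreement with the published experiments. Section 5 shows that adding a small cosine to that kernel brings the gap back.

## 2 SCORE MATCHING IN A RANDOM SUBSPACE

### 2.1 Kernel exponential families

Let $\mathcal H$ be an RKHS on $\mathbb R^d$ with kernel $k$, and write $k_x=k(x,\cdot)$. Given a base density $q_0$, each $f\in\mathcal H$ defines $p_f\propto e^fq_0$. We observe $X_1,\dots,X_n$ i.i.d. from $p_0=p_{f_0}$. The loss is the Fisher divergence
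$$
J(f)=\tfrac12\int|\nabla f-\nabla f_0|^2p_0=\tfrac12\|C^{1/2}(f-f_0)\|^2,
\qquad C=\mathbb E\sum_{i=1}^d\partial_ik_X\otimes\partial_ik_X. \tag{1}
$$
Let $\hat C$ be the sample version of $C$, and set
$$
\hat\xi=\frac1n\sum_{b=1}^n\sum_{i=1}^d\big(\partial_i^2k_{X_b}+\partial_i\log q_0(X_b)\,\partial_ik_{X_b}\big).
$$
The score matching objective (Hyvärinen, 2005) is $\hat J(f)=\frac12\langle f,\hat Cf\rangle+\langle f,\hat\xi\rangle$. The full estimator $f^{\rm full}_\lambda$ minimizes
$$
\hat J(f)+\tfrac\lambda2\|f\|^2 \tag{2}
$$
over $\mathcal H$. Zhou et al. (2020) study other spectral regularizers for the same problem.

### 2.2 Prior analyses of kernel sections

In regression, sections are the natural Nyström basis because the loss involves function values (Rudi et al., 2015). Two analyses use them for a loss involving derivatives.

Cabannes et al. (2021) give sufficient numbers of landmarks for Laplacian regularization, assuming a comparison between the Dirichlet and covariance operators. Yuan et al. (2026) expand each coordinate of the score in random sections with a coefficient penalty, and analyze the result as a random feature method. We know of no earlier lower bound that separates sections from derivatives.

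### 2.3 Recovery from function values

A function is orthogonal to the sections exactly when it vanishes at the landmarks, so our problem is related to sampling recovery. Classical bounds for such functions depend on a fill distance (Narcowich et al., 2005). Bounds for general RKHSs use a sampling density adapted to the kernel (Krieg and Ullrich, 2021; see Sonnleitner and Ullrich, 2023). Here the landmarks must come from $p_0$, and their fill distance is infinite.

We use the outlier removal idea of Dunagan and Vempala (2004) in place of a change of density. We also use a weighted form of the inequality of Gagliardo (1959) and Nirenberg (1959). Yakovlev et al. (2026) use inequalities of that kind to control the statistical error of neural score matching.

## 3 ESTIMATORS IN THE SPAN OF KERNEL SECTIONS

Let $Y=\{Y_1,\dots,Y_m\}$ be a uniformly random subset of the sample, with $3\le m\le n$. Define
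$$
\mathcal H_Y=\operatorname{span}\{k_{Y_a}\}_{a\le m},\qquad
\mathcal H_Y^\nabla=\operatorname{span}\{\partial_ik_{Y_a}\}_{a\le m,\ i\le d},\qquad
\varepsilon=\frac{\log m}{m}.
$$
The estimator $f_\lambda^\nabla$ of Sutherland et al. minimizes (2) over $\mathcal H_Y^\nabla$. We compare it with three estimators in $\mathcal H_Y$. Each uses all $n$ samples.

**RKHS penalty.** The lite estimator $f^{\rm lite}_\lambda$ minimizes (2) over $\mathcal H_Y$. This is the version derived in Appendix B.1 of Sutherland et al.

**Coefficient penalty.** The estimator $f^{\rm coef}_\eta=\sum_a\alpha_ak_{Y_a}$ minimizes $\hat J(f)+\frac\eta2|\alpha|^2$. That appendix observes that the formula of Strathmann et al. actually uses this penalty.

**Refitting.** Take $f^\nabla=f_\lambda^\nabla$ with $\lambda=\max(n^{-\theta},\varepsilon)$, where $\theta$ is defined in (4) below, and set
$$
f^{\rm refit}=\operatorname*{argmin}_{f\in\mathcal H_Y}\ \frac1n\sum_{b=1}^n|\nabla f(X_b)-\nabla f^\nabla(X_b)|^2+\varepsilon\|f-f^\nabla\|^2. \tag{3}
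$$
This requires one further $m\times m$ linear system. Its role is to show what the span $\mathcal H_Y$ can achieve.

## 4 THEORY

We assume that $q_0$ has a bounded score, that $x\mapsto k_x$ has $r\ge2$ bounded derivatives, and that $f_0\in\operatorname{range}(C^\beta)$ with $0\le\beta\le\frac12$. Appendix A.2 gives the precise conditions. The setting of Sutherland et al. is $r=2$. Put
$$
s=1+2\beta,\qquad \theta=\frac1{s+1},\qquad \gamma=\frac r{r-1}\in(1,2]. \tag{4}
$$
Their Theorem 2 gives $J(f^\nabla_\lambda)=O_{p_0}(n^{-s\theta})$ for $\lambda=n^{-\theta}$ and $m=\Omega(n^\theta\log n)$. We call $n^{-s\theta}$ the full-data rate. Define
$$
\Lambda(n,m)=\max\Big\{n^{-\frac1{s+1}},\ (nm)^{-\frac1{s+1+\gamma}},\ m^{-\frac2{1+\gamma}}\Big\}. \tag{5}
$$

**Theorem 1.** *Under Assumptions (A)–(C), let $\delta\in(0,1)$. With probability at least $1-\delta-O(1/m)$, for all $\lambda\ge\varepsilon$,*
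$$
J(f^{\rm lite}_\lambda)+\lambda\|f^{\rm lite}_\lambda-f_0\|^2\ \lesssim\
\Big(\lambda+(\varepsilon\lambda)^{\frac1{1+\gamma}}\Big)^{s}+\frac{\log(2/\delta)}{n\lambda}. \tag{6}
$$
*As $m\to\infty$, with $\Lambda=\Lambda(n,m/\log m)$ and $\lambda=\max\{\varepsilon,1/(n\Lambda^s)\}$,*
$$
J(f^{\rm lite}_\lambda)=O_{p_0}(\Lambda^s),\qquad
J(f^{\rm refit})=O_{p_0}\big(n^{-s\theta}+\varepsilon^{\frac{2s}{1+\gamma}}\big).
$$

We write $\gtrapprox$ and $\lessapprox$ for inequalities that hold up to a constant and a fixed power of $\log n$.

**Theorem 2.** *Fix $d\ge2$, $r\ge2$ and $\beta\in[0,\frac12]$. There is one triple $(k,q_0,f_0)$ satisfying (A)–(C) with the following property. For every $c>0$ and every sequence $m$ with $n^c\le m\le n$, with probability tending to one,*

1. $\displaystyle\inf_{f\in\mathcal H_Y}J(f)\gtrapprox m^{-2s/(1+\gamma)}$;
2. $\displaystyle\inf_{\lambda>0}J(f^{\rm lite}_\lambda)\gtrapprox\Lambda(n,m)^s$;
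3. $\displaystyle\inf_{\eta>0}J(f^{\rm coef}_\eta)\gtrapprox n^{-2s/(2s+1+\gamma)}$.

The infima are taken after the data are drawn, so the bounds apply to every tuning rule.

Together the theorems identify $\Lambda(n,m)^s$ as the worst-case rate of the lite estimator, up to logarithms. It equals the full-data rate exactly when $m\ge n^{\gamma\theta}$. The corresponding threshold for an arbitrary estimator in $\mathcal H_Y$ is $n^{(1+\gamma)\theta/2}$. Setting $r=2$ gives the table in Section 1. In particular, when $r=2$ and $\beta=0$, every polynomial reduction of the lite basis below $m=n$ loses a polynomial factor in accuracy.

**Proof outline.** The exponents can be read from a single feature. Take $r=2$, and suppose that the ripple $g(x)=\omega^{-2}\sin(\omega x_1)$ has unit norm. Missing it costs about $\omega^{-2}$ in Fisher divergence. Its inner product is of order $\omega^{-1}$ with a kernel derivative and $\omega^{-2}$ with a section. If the landmarks are otherwise nearly orthogonal, capturing $g$ therefore takes $\omega^2$ derivatives or $\omega^4$ sections.

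Fewer sections can still reproduce $g$, using coefficients of size $\omega^2/m$. This leaves bumps at the landmarks, with Fisher energy $\omega^4/m^2$ and squared norm $\omega^4/m$. Balancing the first against $\omega^{-2}$ gives the error $m^{-2/3}$. Balancing $\lambda$ times the second gives the term $(\lambda/m)^{1/3}$ in (6). Appendix C turns this calculation into a proof.

The upper bound must show that no kernel behaves worse. Its main step is that, with high probability, every $v\in\mathcal H$ vanishing on $Y$ satisfies
$$
\|v\|_{L^{2/\gamma}(p_0)}\lesssim\varepsilon\,\|(C+\varepsilon I)^{-1/2}v\|. \tag{7}
$$
We prove (7) by dividing space into layers of geometrically decreasing mass, on each of which the landmarks give a stable discretization. An interpolation inequality converts (7) into a bound on $\nabla v$, and duality then bounds the approximation error.

**Remarks.** The gap does not come from having $d$ basis functions per landmark. The dimension is fixed here, and Theorem 3 of Sutherland et al. already allows a single random partial derivative at each landmark.

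The Gaussian kernel satisfies our assumptions for every $r$. For it, $m=n^{\theta+c}$ sections suffice for any fixed $c>0$.

When $m/\log m\ge n^{\gamma\theta}$ and $\lambda=n^{-\theta}$, (6) also gives $\|f^{\rm lite}_\lambda-f_0\|=O_{p_0}(n^{-\beta\theta})$. This matches the parameter rate of the derivative basis.

## 5 A STATIONARY EXAMPLE

The kernel of Theorem 2 is built to defeat all sample sizes and all penalties at once. If the problem may depend on $n$, and $\lambda$ is at least its prescribed value, then a limiting case of a spectral mixture kernel (Wilson and Adams, 2013) suffices. In this example no rule for choosing landmarks from the sample helps.

**Proposition 1.** *On $\mathbb R$, for $\omega,L\ge1$, let*
$$
k(x,y)=e^{-(x-y)^2/2}+\omega^{-4}\cos(\omega(x-y)),\qquad f_0(x)=\omega^{-2}\sin(\omega x).
$$
*Let $p_0$ be the logistic density of scale $L$, and let $q_0\propto p_0e^{-f_0}$. Then (A)–(C) hold with $r=2$, $\beta=0$ and universal constants. For every $\delta\in(0,1)$ there is $c_\delta>0$ such that, for all $m\le n$, some $\omega,L$ give*
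$$
\min_{Y\subseteq X,\ |Y|=m}\ \inf_{\lambda\ge n^{-1/2}}J(f^{\rm lite}_\lambda)\ge c_\delta(nm)^{-1/4}
$$
*with probability at least $1-\delta$.*

The proof is in Appendix C.5. On the same problems, the derivative basis attains $n^{-1/2}$ with $O(\sqrt n\log n)$ random landmarks.

## 6 CONCLUSION

Derivative bases reduce the worst-case number of random landmarks from $n^{2\theta}$ to $n^\theta$. On the exponent scale, half of this gap comes from the span of the sections and half from the RKHS penalty. The gap closes as the kernel becomes smoother.

We have not determined the logarithmic factors, the exact rates for $d=1$, or whether part 3 of Theorem 2 is tight. The lower bounds do not cover freely optimized inducing points, which can imitate derivatives through finite differences.

# Appendices

Appendix A states the assumptions and reduces the upper bounds to an approximation problem. Appendix B proves Theorem 1. Appendix C proves Theorem 2 and Proposition 1. Appendix D contains two auxiliary lemmas.

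## A Preliminaries

### A.1 Notation

Unmarked norms and inner products are those of $\mathcal H$, or the operator norm. We set $\rho=2/\gamma=2-2/r\in[1,2)$ and write $\|v\|_t$ for the norm of $L^t(p_0)$. Also,
$$
C_\lambda=C+\lambda I,\qquad \hat C_\lambda=\hat C+\lambda I,\qquad \|f\|_{C,\lambda}=\|C_\lambda^{1/2}f\|.
$$
The eigenvalues of a positive compact operator $A$ are $\mu_1(A)\ge\mu_2(A)\ge\cdots$. The orthogonal projection onto $\mathcal H_Y$ is $P_Y$. In Appendices A and B, the symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d$ and the constants in the assumptions. By exchangeability we may take $Y_a=X_a$.

The number $\Lambda=\Lambda(n,m)$ satisfies
$$
\max\Big\{\frac1m,\frac1{n\Lambda^s}\Big\}=\min\big\{\Lambda,\ m\Lambda^{1+\gamma}\big\}. \tag{8}
$$
Indeed, (5) is the least $\Lambda$ for which the left side is at most the right side, and both sides are continuous.

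### A.2 Assumptions

**(A)** $p_0\propto e^{f_0}q_0$, where $f_0=C^\beta u$, $\|u\|\le R$ and $0\le\beta\le\frac12$.

**(B)** $q_0$ is a positive $C^1$ density on $\mathbb R^d$ with $|\partial_i\log q_0|\le Q$ for all $i$.

**(C)** For an integer $r\ge2$, the map $x\mapsto k_x$ is $r$ times continuously differentiable, and $\|\partial_i^jk_x\|\le\kappa$ for all $x$, $i$ and $0\le j\le r$.

It follows that $\nabla\log p_0$ is bounded. For $f\in\mathcal H$, both $p_0\partial_if$ and its $i$th derivative are then integrable. Integration by parts gives $\xi:=\mathbb E\hat\xi=-Cf_0$.

Sutherland et al. also impose a decay condition, which holds if $p_0(x)=o(|x|^{1-d})$. Our upper bounds do not need it, and our examples satisfy it.

### A.3 Full-data result

For a finite-dimensional subspace $\mathcal V$, let $\Pi^{\mathcal V}_\lambda$ be the projection onto $\mathcal V$ that is orthogonal for $\langle\cdot,\hat C_\lambda\cdot\rangle$. Completing the square shows that the minimizer of (2) over $\mathcal V$ is $\Pi_\lambda^{\mathcal V}f^{\rm full}_\lambda$. Likewise, $f^{\rm refit}=\Pi^{\mathcal H_Y}_\varepsilon f^\nabla$. Define
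$$
D_\lambda(\mathcal V)=\min_{h\in\mathcal V}\|f_0-h\|_{C,\lambda}.
$$
The next lemma is standard and is included for completeness.

**Lemma 1.** *With probability at least $1-\delta-O(n^{-2})$, for all $\lambda\ge(\log n)/n$, all $\mathcal V$ and all $f\in\mathcal H$,*
$$
\|f^{\rm full}_\lambda-f_0\|_{C,\lambda}^2\lesssim\lambda^s+\frac{\log(2/\delta)}{n\lambda},\qquad
\|\Pi^{\mathcal V}_\lambda f-f_0\|_{C,\lambda}\lesssim\|f-f_0\|_{C,\lambda}+D_\lambda(\mathcal V).
$$

*Proof.* Lemma 7 gives $\hat C_\lambda\asymp C_\lambda$ for all these $\lambda$. The second claim holds with constant one in the norm defined by $\hat C_\lambda$, so it follows from this equivalence.

The vector $\zeta=\hat\xi+\hat Cf_0$ is an average of bounded, centered i.i.d. vectors. Hoeffding's inequality in Hilbert space gives $\|\zeta\|^2\lesssim\log(2/\delta)/n$ with probability $1-\delta$. Since $f^{\rm full}_\lambda-f_0=-\hat C_\lambda^{-1}(\zeta+\lambda f_0)$,
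$$
\|f^{\rm full}_\lambda-f_0\|_{C,\lambda}\lesssim\|C_\lambda^{-1/2}(\zeta+\lambda C^\beta u)\|\le\lambda^{-1/2}\|\zeta\|+R\lambda^{\beta+1/2}.\qquad\square
$$

## B Upper bounds (Theorem 1)

### B.1 An interpolation inequality

We need a Gagliardo–Nirenberg inequality whose constant does not depend on the number of components. The proof is the classical covering argument.

**Lemma 2.** *Let $F:\mathbb R^d\to\mathbb R^j$ be $C^r$, with $|F|\le M$ and $|\partial_i^rF|\le M$ for every $i$. Then, uniformly in $j$,*
$$
\sum_{i=1}^d\int|\partial_iF|^2p_0\lesssim M^{2/r}\int|F|^\rho p_0.
$$

*Proof.* By Fubini's theorem it suffices to work on one coordinate line. On an interval $I$ of length $t$,
$$
\sup_I|F'|\lesssim t^{-1}\Big(\frac1t\int_I|F|^\rho\Big)^{1/\rho}+Mt^{r-1}.
$$
To see this, approximate $e\cdot F$, for a unit vector $e$, by its Taylor polynomial of degree $r-1$. Then use equivalence of norms on such polynomials and take the supremum over $e$.

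Suppose $F(x)\ne0$. By continuity there is an open interval $I$ centered at $x$, of length $t\in(0,1]$, with $(t^{-1}\int_I|F|^\rho)^{1/\rho}=Mt^r$. Since $r\rho=2r-2$,
$$
\int_I|F'|^2\lesssim t\,M^2t^{2r-2}=M^{2-\rho}\int_I|F|^\rho.
$$
The density $p_0$ varies by a bounded factor on $I$, so we may insert it on both sides.

Every compact subset of $\{F\neq0\}$ has a finite cover by such intervals in which no point is covered more than twice. Sum over this cover and exhaust $\{F\ne0\}$. Finally, $F'=0$ almost everywhere on $\{F=0\}$. $\square$

### B.2 Functions that vanish at the landmarks

**Lemma 3.** *With probability $1-O(1/m)$, inequality (7) holds for every $v\in\mathcal H$ that vanishes on $Y$.*

*Proof.* We may assume that $m$ is large. We use the two halves of $Y$ in turn.

**Step 1: the first half controls the spectrum.** Let $S$ be the orthogonal projection onto the functions vanishing at $Y_1,\dots,Y_{\lfloor m/2\rfloor}$. Apply Lemma 7 to the operators $k_{Y_a}\otimes k_{Y_a}$. With probability $1-O(m^{-2})$,
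$$
\|v\|_2^2\lesssim\varepsilon\|v\|^2\qquad\text{for all }v\in S\mathcal H.
$$
Condition on a first half with this property.

Let $v_1,\dots,v_j\in S\mathcal H$ be orthonormal. By Bessel's inequality, $F=(v_1,\dots,v_j)$ satisfies Lemma 2 with $M=\kappa$. Jensen's inequality then gives
$$
\sum_{l\le j}\langle v_l,Cv_l\rangle\lesssim\Big(\int|F|^2p_0\Big)^{\rho/2}\lesssim(j\varepsilon)^{1-1/r}.
$$
Taking the leading eigenvectors of $SCS$ yields
$$
\mu_j(SCS)\lesssim\varepsilon\,(j\varepsilon)^{-1/r}\qquad(j\ge1). \tag{9}
$$

**Step 2: the second half controls most of any given set.** Fix $\pi\in[\varepsilon,1]$ and a measurable set $B$ with $p_0(B)\le\pi$. For a constant $K_0\ge1$ to be chosen, put
$$
\tau=K_0\varepsilon^2\pi^{-1/r},\qquad \psi(x)=\tau^{-1/2}C_\varepsilon^{1/2}Sk_x,\qquad \Sigma_B=\int_B\psi\otimes\psi\,p_0.
$$
Let $T_B=\int_Bk_x\otimes k_x\,p_0$. Then $\operatorname{Tr}T_B\le\kappa^2\pi$, and so $\mu_j(T_B)\le\kappa^2\pi/j$. The nonzero eigenvalues of $\Sigma_B$ are those of $U_1+U_2$, where
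$$
U_1=\tau^{-1}T_B^{1/2}SCS\,T_B^{1/2},\qquad U_2=\varepsilon\tau^{-1}T_B^{1/2}S\,T_B^{1/2}.
$$
We have $\operatorname{Tr}U_2\lesssim\pi/(K_0\varepsilon)$. The product inequality for singular values and (9) give
$$
\mu_{2j}(U_1)\le\mu_{2j-1}(U_1)\le\tau^{-1}\mu_j(SCS)\,\mu_j(T_B)\lesssim\frac1{K_0}\Big(\frac{\pi}{j\varepsilon}\Big)^{1+1/r}.
$$
Comparison with an integral shows that $\sum_{j\ge1}\log(1+(a/j)^{1+1/r})\lesssim a$ for all $a>0$. Therefore
$$
\log\det(I+\Sigma_B)\le\log\det(I+U_1)+\operatorname{Tr}U_2\lesssim K_0^{-r/(r+1)}\frac\pi\varepsilon.
$$

Apply Lemma 8 with threshold $K=c_1/\varepsilon$, where $c_1$ is small enough for Lemma 7 to apply to $\lceil m/2\rceil$ samples. For a sufficiently large constant $K_0$, we obtain $A\subseteq B$ such that
$$
p_0(B\setminus A)\le\pi/2,\qquad \langle\psi(x),(I+\Sigma_A)^{-1}\psi(x)\rangle\le K\quad\text{for }x\in A.
$$

Let $\hat\Sigma_A$ be the average of $1_A\,\psi\otimes\psi$ over the second half of $Y$. Conjugate its summands by $(I+\Sigma_A)^{-1/2}$ and apply Lemma 7. With probability $1-O(m^{-2})$,
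$$
\Sigma_A\preceq2\hat\Sigma_A+I.
$$
If $v$ vanishes on all of $Y$, then $v=Sv$. Hence $v(x)=\langle\vartheta,\psi(x)\rangle$ with $\vartheta=\tau^{1/2}C_\varepsilon^{-1/2}v$, and $\hat\Sigma_A\vartheta=0$. It follows that
$$
\int_Av^2p_0\le\tau\,\|C_\varepsilon^{-1/2}v\|^2. \tag{10}
$$

**Step 3: sum over layers.** Start from $B_0=\mathbb R^d$. As long as $\pi_l=2^{-l}\ge\varepsilon$, apply Step 2 to $(B_l,\pi_l)$ to obtain $A_l$, and set $B_{l+1}=B_l\setminus A_l$. These sets depend only on the first half of $Y$. There are $O(\log m)$ of them, so (10) holds for all of them with probability $1-O(1/m)$.

Normalize $\|C_\varepsilon^{-1/2}v\|=1$, and put $b=\frac1{2(r-1)}-\frac1{2r}>0$. Since $\frac1\rho-\frac12=\frac1{2(r-1)}$, Hölder's inequality and (10) give
$$
\|v1_{A_l}\|_\rho\lesssim\varepsilon\,\pi_l^{\,b}.
$$
The sum over $l$ is $O(\varepsilon)$.

The remaining set $B$ has mass less than $\varepsilon$. By (9), $\|v\|^2\le\|SC_\varepsilon S\|\lesssim\varepsilon^{1-1/r}$. Hence
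$$
\|v1_B\|_\rho\le\kappa\|v\|\,\varepsilon^{1/\rho}\lesssim\varepsilon^{1+b}.\qquad\square
$$

### B.3 Approximation error

**Lemma 4.** *Put $\bar\lambda=\lambda+(\varepsilon\lambda)^{1/(1+\gamma)}$. With probability $1-O(1/m)$, for all $\lambda\ge\varepsilon$,*
$$
D_\lambda(\mathcal H_Y)^2\lesssim\bar\lambda^{\,s},\qquad D_\lambda(\mathcal H_Y^\nabla)^2\lesssim\lambda^s.
$$

The second bound is essentially that of Sutherland et al. We include it because the same argument proves both.

*Proof.* The orthogonal complement of $C_\lambda^{1/2}\mathcal V$ is $C_\lambda^{-1/2}\mathcal V^\perp$. Thus
$$
D_\lambda(\mathcal V)=\sup\big\{\langle f_0,v\rangle:\ v\perp\mathcal V,\ \|C_\lambda^{-1/2}v\|\le1\big\}.
$$
For such a $v$, write $z=\|v\|^2$ and $e=\|C^{1/2}v\|^2$. Cauchy–Schwarz, and Hölder's inequality for the spectral measure of $C$, give
$$
z^2\le e+\lambda z,\qquad \langle f_0,v\rangle^2\le R^2\|C^\beta v\|^2\le R^2z^{1-2\beta}e^{2\beta}. \tag{11}
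$$

Let $\mathcal V=\mathcal H_Y$, so that $v$ vanishes on $Y$. Since $\varepsilon C_\varepsilon^{-1}\preceq\lambda C_\lambda^{-1}$, Lemma 3 gives $\|v\|_\rho^2\lesssim\varepsilon\lambda$. Lemma 2 with $M=\kappa\|v\|$ now yields
$$
e\lesssim z^{1/r}(\varepsilon\lambda)^{1-1/r}\le z^{1/r}\,\bar\lambda^{\,2-1/r},
$$
where we used $(1+\gamma)(1-1/r)=2-1/r$. The first inequality of (11) then forces $z\lesssim\bar\lambda$, and hence $e\lesssim\bar\lambda^2$. The second inequality gives the claim.

Let $\mathcal V=\mathcal H_Y^\nabla$, so that $\nabla v$ vanishes on $Y$. Lemma 7, applied to $\sum_i\partial_ik_{Y_a}\otimes\partial_ik_{Y_a}$, gives $e\lesssim\varepsilon z$. Then (11) gives $z\lesssim\lambda$ and $e\lesssim\lambda^2$, and the claim follows. $\square$

### B.4 Final bound

*Proof of Theorem 1.* Since $\varepsilon\ge(\log n)/n$, Lemmas 1 and 4 apply together and give (6). Their events are combined by a union bound, so no independence between $X$ and $Y$ is needed.

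For the stated $\lambda$, use (8) with $1/\varepsilon$ in place of $m$. It gives $\bar\lambda\le2\Lambda$ and $1/(n\lambda)\le\Lambda^s$, which proves the rate for $f^{\rm lite}_\lambda$.

For $\lambda=\max(n^{-\theta},\varepsilon)$, the same lemmas give
$$
\|f^\nabla-f_0\|^2_{C,\varepsilon}\le\|f^\nabla-f_0\|^2_{C,\lambda}=O_{p_0}(n^{-s\theta}+\varepsilon^s).
$$
Apply the second part of Lemma 1 at level $\varepsilon$, with $D_\varepsilon(\mathcal H_Y)^2\lesssim\varepsilon^{2s/(1+\gamma)}$. Since $\varepsilon^s\le\varepsilon^{2s/(1+\gamma)}$, the rate for $f^{\rm refit}$ follows. $\square$

## C Lower bounds (Theorem 2 and Proposition 1)

In this appendix, $\ell=\log n$.

### C.1 Construction

**Local features.** Fix a smooth function $\chi$, supported in the open unit ball, with $0\le\chi\le1$ and $\chi=1$ on the ball of radius $\frac12$. For a polynomial $\mathsf p$, let $|\mathsf p|_1$ be the sum of the absolute values of its coefficients. There is a constant $b\ge1$ such that, whenever $\deg\mathsf p\le D$,
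$$
|\mathsf p|_1\le b^{D+1}\|\nabla(\chi\mathsf p)\|_{L^2(dx)},\qquad \|\chi\mathsf p\|_{C^r}\le b^{D+1}|\mathsf p|_1. \tag{12}
$$
The second bound is the Leibniz rule. For the first, Poincaré's inequality bounds the $L^2$ norm of $\mathsf p$ on a fixed cube where $\chi=1$. Expand $\mathsf p$ in the Legendre polynomials of that cube, whose coefficients grow at most exponentially with the degree.

Order the functions $\chi(x)x^\nu$, $\nu\in\mathbb N^d$, by degree. Orthonormalize them for the inner product $\int\nabla f\cdot\nabla h\,dx$ to obtain functions $e_\nu$, and set
$$
\phi_\nu=\sigma_\nu e_\nu,\qquad\sigma_\nu=(2b^2)^{-|\nu|-1}.
$$
By (12), $\sum_\nu\|\phi_\nu\|_{C^r}^2<\infty$.

**Blocks.** We use disjoint unit balls, each with a weight $w$. Functions on a ball are written in coordinates centered on it.

- *Plain block $j\ge1$* has $2^j$ balls of weight $w=j^{-2}2^{-j}$. Each ball carries one feature, $\chi$.
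- *Ripple block $(i,j)$*, for $i,j\ge1$, has $2^i$ pairs of balls of weight $w=(ij)^{-2}2^{-i}$. For each $\nu$, each pair carries a *local feature* equal to $\phi_\nu$ on both of its balls. The block has one more feature, $g_{ij}$. With $\omega=2^j$, it equals $\omega^{-r}\chi(2x)\sin(\omega x_1)$ on the first ball of every pair, and the negative of this on the second.

Each feature is zero elsewhere. Define $k(x,y)=\sum_\varphi\varphi(x)\varphi(y)$, summing over all features. The squared $C^r$ norms of the features on any one ball have a uniformly bounded sum, so (C) holds.

**The density.** The weights are summable. List the balls so that $w_1\ge w_2\ge\cdots$. Then $t^{-2}\lesssim w_t\lesssim t^{-1}$, where the lower bound comes from the plain blocks. By a volume argument, we can choose the centers $z_t$ one at a time so that
$$
|z_t|\lesssim t^{1/d}\log(2t),\qquad |z_t-z_{t'}|\ge4+\log(w_{t'}/w_t)\quad\text{for }t'<t.
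$$
The function $\sup_t[\log w_t-\operatorname{dist}(x,B(z_t,2))]$ is 1-Lipschitz, equals $\log w_t$ on $B(z_t,2)$, and has an integrable exponential. Mollify it at radius one, exponentiate and normalize to obtain $p_0$.

This density has a bounded score, and $p_0(x)\le|x|^{-d+o(1)}$ at infinity. On each ball it equals the weight of that ball times a common constant.

**The target.** The features are mutually orthogonal for $\int\nabla f\cdot\nabla h\,p_0$. For $g_{ij}$ and a local feature, this follows from the opposite signs within each pair. Consequently, no nontrivial $\ell^2$ combination of features vanishes. The features therefore form an orthonormal basis of $\mathcal H$, and they diagonalize $C$.

The eigenvalue is of order $w$ for a plain feature and $w\sigma_\nu^2$ for a local feature. For $g_{ij}$ it is
$$
c_{ij}\asymp(ij)^{-2}\omega^{2-2r}.
$$
Set
$$
f_0=\sum_{i,j}a_{ij}g_{ij},\qquad a_{ij}=\frac{c_{ij}^\beta}{ij},\qquad q_0\propto p_0e^{-f_0}.
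$$
Then (A) and (B) hold.

Each $k_x$, together with its derivatives, lies in the closed span of the features of one block. Thus the problems defining $f^{\rm lite}_\lambda$ and $f^{\rm coef}_\eta$ separate over blocks. Within a plain block, they separate over balls.

### C.2 Hiding a ripple from the landmarks

Let $\Lambda$ be deterministic with $\log(1/\Lambda)\asymp\ell$. Choose the ripple block with $2^i\asymp m\ell$ and $\omega^{2-2r}\asymp\Lambda$. Write $g$, $c_g$ and $a_g$ for $g_{ij}$, $c_{ij}$ and $a_{ij}$. Then
$$
\omega^{-2r}\asymp\Lambda^\gamma,\qquad \Lambda\lessapprox c_g\lesssim\Lambda,\qquad a_g\gtrapprox\Lambda^\beta,\qquad \frac1m\lessapprox w\lesssim\frac1{m\ell}. \tag{13}
$$

**Lemma 5.** *With probability tending to one, there is a finite combination $h$ of local features of this block such that $h=g$ on $Y$ and*
$$
\|h\|^2\lessapprox m\Lambda^\gamma,\qquad\|C^{-1/2}h\|^2\lessapprox m^2\Lambda^\gamma.
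$$

*Proof.* Write $a'\sim a$ if $Y_{a'}$ and $Y_a$ are distinct landmarks in the same pair of this block. Let $y_a$ be the local coordinate of $Y_a$. On each pair define
$$
h(x)=\chi(x)\sum_{a\text{ in the pair}}g(Y_a)\prod_{a'\sim a}\frac{(x-y_{a'})\cdot(y_a-y_{a'})}{|y_a-y_{a'}|^2}.
$$
Since $\chi(y_a)=1$ whenever $g(Y_a)\ne0$, this function interpolates $g$ on $Y$.

If the pair contains $D$ landmarks, then $h=\sum_{|\nu|<D}h_\nu e_\nu$ on it, with $\sum h_\nu^2=\|\nabla h\|^2_{L^2(dx)}$ on the unit ball. The pair contributes $\sum h_\nu^2\sigma_\nu^{-2}$ to $\|h\|^2$, and a constant times $w^{-1}\sum h_\nu^2\sigma_\nu^{-4}$ to $\|C^{-1/2}h\|^2$.

Each linear factor has $|\cdot|_1$ norm at most $(1+\sqrt d)/|y_a-y_{a'}|$, and this norm is submultiplicative. Using (12) and summing over pairs, we obtain a constant $K_1$ such that
$$
\|h\|^2+w\|C^{-1/2}h\|^2\le K_1\omega^{-2r}\sum_{a\text{ in the block}}\ \prod_{a'\sim a}\frac{K_1}{|y_a-y_{a'}|^2}.
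$$

The probability that some $a'\sim a$ has $|y_a-y_{a'}|<1/m$ is $O(m^{2-d}w)=o(1)$. We may therefore replace the factors at such distances by zero. Given $Y_a$, the other landmarks are independent, so the truncated product has expectation at most
$$
\Big(1+O(w)\int_{1/m\le|y|\le2}|y|^{-2}\,dy\Big)^m\le\exp\big(O(mw\log m)\big)=O(1).
$$
Here we used $d\ge2$. Markov's inequality and (13) finish the proof. $\square$

### C.3 Variance on a plain block

**Lemma 6.** *Choose a plain block whose weight satisfies $mw\gtrsim\ell^2$ and $\log(1/w)\asymp\ell$. With probability tending to one,*
$$
J(f^{\rm lite}_\lambda)\gtrapprox\frac1{nw}\ \text{ for all }\lambda\lesssim w,\qquad
J(f^{\rm coef}_\eta)\gtrapprox\frac1{nw}\ \text{ for all }\eta\lesssim mw^2.
$$

*Proof.* The block has $N$ balls, where $1/w\lessapprox N\le1/w$. By Chernoff's bound, with probability tending to one, each ball contains $\asymp nw$ samples and has $\asymp mw$ landmarks in the region where $\chi=1$. In particular, its feature belongs to $\mathcal H_Y$.

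On such a ball, $f_0=0$ and $q_0$ is constant. The coefficient of its feature in $f_\lambda^{\rm lite}$ is therefore
$$
-\frac{W}{\sum_b|\nabla\chi(X_b)|^2+n\lambda},\qquad W=\sum_b\Delta\chi(X_b),
$$
where the sums run over the samples in the ball. For $f_\eta^{\rm coef}$, the same formula holds with $\lambda$ replaced by $\eta/\sum_a\chi(Y_a)^2\lesssim w$. In both cases the denominator is $O(nw)$, so
$$
J\gtrsim\frac{w}{(nw)^2}\sum_{\text{balls}}W^2.
$$
Condition on sample counts that are all of order $nw$. The variables $W$ are then independent, and they are centered because $\int\Delta\chi=0$. Their variances are of order $nw$ and their fourth moments are $O((nw)^2)$. Since $N\to\infty$, Chebyshev's inequality gives $\sum W^2\gtrsim Nnw$ with probability tending to one. Thus $J\gtrsim N/n$. $\square$

### C.4 Final bound

*Proof of Theorem 2.* We use Lemmas 5 and 6 a bounded number of times. We also use $\|\hat\xi-\xi\|\lessapprox n^{-1/2}$, which holds with probability tending to one.

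**Part 1.** Apply Lemma 5 with $\Lambda=m^{-2/(1+\gamma)}$. The function $v=g-h$ is orthogonal to $\mathcal H_Y$, and
$$
\langle f_0,v\rangle=a_g,\qquad \|C^{-1/2}v\|^2\lessapprox\Lambda^{-1}+m^2\Lambda^\gamma=2\Lambda^{-1}.
$$
For every $f\in\mathcal H_Y$, Cauchy–Schwarz gives
$$
a_g^2=\langle f_0-f,v\rangle^2\le2J(f)\,\|C^{-1/2}v\|^2.
$$
Hence $J(f)\gtrapprox\Lambda^{2\beta+1}=\Lambda^s$.

**Part 2.** Let $\Lambda=\Lambda(n,m)$, and let $\lambda_0$ be the common value in (8). If $\lambda_0=1/m$, then $\Lambda=m^{-2/(1+\gamma)}$ and part 1 applies. So assume $\lambda_0=1/(n\Lambda^s)\ge1/m$.

Apply Lemma 5 with this $\Lambda$. Since $P_Yg=P_Yh$,
$$
\|P_Yg\|^2\lessapprox\min(1,m\Lambda^\gamma)=\lambda_0/\Lambda.
$$
The component of $\xi=-Cf_0$ in this block is $-c_ga_gg$. From $f_\lambda^{\rm lite}=-(P_Y\hat CP_Y+\lambda I)^{-1}P_Y\hat\xi$, the component of $f_\lambda^{\rm lite}$ in the block has norm at most $(c_ga_g\|P_Yg\|+\|\hat\xi-\xi\|)/\lambda$. That component lies in $\mathcal H_Y$, so
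$$
|\langle f^{\rm lite}_\lambda,g\rangle|
\le\frac{c_ga_g\|P_Yg\|^2+\|P_Yg\|\,\|\hat\xi-\xi\|}{\lambda}
\lessapprox\frac{\lambda_0}\lambda\Big(a_g+(n\lambda_0\Lambda)^{-1/2}\Big)
\lessapprox\frac{\lambda_0}\lambda\,a_g.
$$
The last step uses $(n\lambda_0\Lambda)^{-1/2}=\Lambda^\beta$.

Fix a sufficiently large constant $K\ge2$. For all $\lambda\ge\ell^K\lambda_0$, this inner product is at most $a_g/2$. Since $C$ is diagonal, $J(f_\lambda^{\rm lite})\ge c_ga_g^2/8\gtrapprox\Lambda^s$. For all $\lambda\le\ell^K\lambda_0$, Lemma 6 with $w\asymp\ell^K\lambda_0$ gives $J(f_\lambda^{\rm lite})\gtrapprox1/(n\lambda_0)=\Lambda^s$.

**Part 3.** Set
$$
\Lambda=n^{-2/(2s+1+\gamma)},\qquad w_0=\Lambda^{(1+\gamma)/2},\qquad\eta_0=mw_0^2.
$$
Then $1/(nw_0)=\Lambda^s$ and $w_0\le\Lambda$. If $mw_0\le1$, part 1 gives the claim. So assume $mw_0>1$, which implies $\eta_0\ge w_0$.

Take the ripple block of Appendix C.2 for this $\Lambda$, and let $Z$ evaluate a function at the landmarks in that block. Then
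$$
G:=|Zg|^2\lesssim m\Lambda^\gamma=\eta_0/\Lambda.
$$
Since $mw\lesssim1/\ell$, with probability tending to one no pair contains more than $\ell$ landmarks. The Gram matrix $ZZ^*$ is the sum of $(Zg)(Zg)^{\mathsf T}$ and a matrix that is block diagonal over pairs and has bounded entries. Hence $\|Z\|^2\lessapprox1+G$.

The coefficients of these landmarks are $\alpha=-(Z\hat CZ^*+\eta I)^{-1}Z\hat\xi$. Therefore
$$
|\langle f^{\rm coef}_\eta,g\rangle|\le\frac{\sqrt G\,|Z\hat\xi|}\eta
\lessapprox\frac{c_ga_gG+\sqrt{G(1+G)/n}}\eta
\lessapprox\frac{\eta_0}\eta\Big(a_g+\frac1{\sqrt{n\eta_0\Lambda}}+\frac1{\Lambda\sqrt n}\Big).
$$
Each of the last two terms in parentheses is at most $(nw_0\Lambda)^{-1/2}=\Lambda^\beta\lessapprox a_g$.

As in part 2, for a large constant $K\ge2$, every $\eta\ge\ell^{2K}\eta_0$ has $J(f_\eta^{\rm coef})\gtrapprox\Lambda^s$. For all smaller $\eta$, Lemma 6 with $w\asymp\ell^Kw_0$ gives the same bound. $\square$

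### C.5 The stationary example

*Proof of Proposition 1.* The space $\mathcal H$ is the orthogonal sum of the Gaussian RKHS and a plane with orthonormal basis $\omega^{-2}\sin(\omega x)$, $\omega^{-2}\cos(\omega x)$. Let $E$ project onto this plane. The assumptions hold with $R=1$ and $\kappa=Q=2$.

Fix $n$ and $\omega$, and let $L\to\infty$. Functions in the Gaussian RKHS satisfy $\int(f')^2p_0\lesssim\|f\|^2/L$. Together with the Riemann–Lebesgue lemma, this shows that $C\to\frac12\omega^{-2}E$ in norm. The Gaussian Gram matrix of $X$ also tends to the identity in probability.

For large $L$, then, $\|\xi\|\le\omega^{-2}$. Moreover, with probability at least $1-\delta$, that Gram matrix dominates $I/2$ and $\|\hat\xi-\xi\|\le K_\delta/\sqrt n$, where $K_\delta$ depends only on $\delta$.

On this event, for any $Y\subseteq X$ of size $m$ and any $f=\sum_a\alpha_ak_{Y_a}$,
$$
\|Ef\|\le\sqrt m\,\omega^{-2}|\alpha|\le\sqrt{2m}\,\omega^{-2}\|f\|.
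$$
For $\lambda\ge n^{-1/2}$ we also have $\|f^{\rm lite}_\lambda\|\le\|\hat\xi\|/\lambda\le\sqrt n\,\omega^{-2}+K_\delta$, a bound independent of $L$.

Choose $\omega^{-2}=c(nm)^{-1/4}$, where $\sqrt2\,(c^2+cK_\delta)\le\frac12$. Since $m\le n$, this gives $\|Ef^{\rm lite}_\lambda\|\le\frac12$. As $f_0=Ef_0$ has unit norm, (1) gives $J(f^{\rm lite}_\lambda)\ge\omega^{-2}/16-o(1)$ as $L\to\infty$, uniformly in $Y$ and $\lambda$. Take $c_\delta=c/32$. $\square$

## D Auxiliary results

### D.1 Concentration of positive operators

We use Bernstein's inequality with intrinsic dimension (Tropp, 2015, Chapter 7; Minsker, 2017), in the following form. Let $Z_1,\dots,Z_N$ be i.i.d. centered self-adjoint operators on a separable Hilbert space. Suppose $\|Z_1\|\le K$ and $\mathbb EZ_1^2\preceq V$, with $V$ of finite trace. Then, with probability at least $1-\delta$ and with a universal implied constant,
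$$
\Big\|\frac1N\sum_aZ_a\Big\|\lesssim\frac{Kt}N+\sqrt{\frac{\|V\|\,t}N},\qquad t=\log\frac{14\operatorname{Tr}V}{\delta\|V\|}.
$$

**Lemma 7.** *There is a universal $c_0>0$ with the following property. Let $A_1,\dots,A_N$ be i.i.d. positive operators with $\operatorname{Tr}A_1\le K$ and $\|\mathbb EA_1\|\le1$, where $1\le K\le c_0N/\log N$. Then, with probability at least $1-N^{-2}$,*
$$
\Big\|\frac1N\sum_aA_a-\mathbb EA_1\Big\|\le\frac12.
$$
*Consequently, let $M_1,\dots,M_N$ be i.i.d. positive operators with traces bounded by a constant, mean $M$ and average $\hat M$. With probability $1-O(N^{-2})$, we have $\hat M+\lambda I\asymp M+\lambda I$ for all $\lambda\ge(\log N)/N$.*

*Proof.* Take $Z_a=A_a-\mathbb EA_1$ and $V=K(\mathbb EA_1+e\otimes e)$, for any unit vector $e$. Then $K\le\|V\|\le2K$ and $\operatorname{Tr}V/\|V\|\le K+1$. With $\delta=N^{-2}$ we have $t\lesssim\log N$, which proves the first claim.

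For the second, conjugate $M_a$ by $(M+\lambda_1I)^{-1/2}$, where $\lambda_1$ is a large constant multiple of $(\log N)/N$. The first claim gives
$$
\tfrac12(M+\lambda_1I)\preceq\hat M+\lambda_1I\preceq\tfrac32(M+\lambda_1I).
$$
This persists for larger $\lambda$. Decreasing $\lambda$ by a constant factor changes only the constants. $\square$

### D.2 Removing points of high leverage

The next lemma is a regularized, infinite-dimensional version of the procedure of Dunagan and Vempala (2004).

**Lemma 8.** *Let $\psi$ be a bounded measurable map into $\mathcal H$, and write $\Sigma_A=\int_A\psi\otimes\psi\,p_0$. For every measurable $B$ and every $K>0$, there is $A\subseteq B$ such that*
$$
p_0(B\setminus A)\le\frac{\log\det(I+\Sigma_B)}K,\qquad
\langle\psi(x),(I+\Sigma_A)^{-1}\psi(x)\rangle\le K\quad\text{for all }x\in A.
$$

*Proof.* Set $A_0=B$ and
$$
A_{l+1}=\{x\in A_l:\ \langle\psi(x),(I+\Sigma_{A_l})^{-1}\psi(x)\rangle\le K\}.
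$$
Concavity of $\log\det$ gives
$$
\log\det(I+\Sigma_{A_l})-\log\det(I+\Sigma_{A_{l+1}})
\ge\operatorname{Tr}\big[(I+\Sigma_{A_l})^{-1}\Sigma_{A_l\setminus A_{l+1}}\big]
\ge K\,p_0(A_l\setminus A_{l+1}).
$$
Let $A=\bigcap_lA_l$. Summing over $l$ proves the first claim. Since $\Sigma_{A_l}\to\Sigma_A$ in norm, the second follows by passing to the limit in the definition of $A_{l+1}$. $\square$
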